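\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pd}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sd}{\operatorname{sd}}
\renewcommand{\qedsymbol}{$\bullet$}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Coro}[Prop]{Corollary}
\newtheorem{Defi}[Prop]{Definition}
\theoremstyle{definition}
\newtheorem{Nota}[Prop]{Remark}
\newtheorem{Ejem}[Prop]{Example}

\begin{document}

\title{\sc Changes of units and consensus in the Wasserstein space. Two scales are possible, three are not.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein barycenters and trimmed barycenters combine $k$ probabilities on $\R^d$ into one. They are equivariant under similarities, but they depend on the units in which the separate variables are measured. We study how much of this dependence any method can remove. We consider all set-valued rules that are defined on every $k$-tuple of laws with finite second moment and share three properties with trimmed barycenters: unanimity, stability under limits, and uniqueness on a dense set of inputs in each subspace. Let $\cS$ be a linear space of symmetric matrices containing the identity. We prove that a rule which treats its inputs symmetrically, preserves normality and is equivariant under all $e^S$, $S\in\cS$, exists if and only if $\dim\cS\leq2$. For $k\geq3$ the same condition decides whether an equivariant rule can overrule a single dissenting input. For $d\geq3$, every rule that is equivariant under all changes of units has a mixture with fixed weights among its values whenever the inputs have the same univariate marginals.
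\end{abstract}

\noindent{\small\textsc{AMS Subject Classification:} Primary: 60B05, 62F35. Secondary: 62H05, 49Q22.}

\noindent{\small\textsc{Keywords:} Trimmed barycenter, wide consensus, equivariance, change of units, opinion pooling, exact fit.}

\section{Introduction.}

Suppose that $k$ sources, such as laboratories or the machines of a distributed computation, have each estimated the joint distribution of the same $d$ variables. Their reports $P_1,\dots,P_k$ must be merged into one. The simplest choice is the mixture $\frac1k\sum_iP_i$, which has two familiar defects. A mixture of different normal laws is not normal, and one faulty source is enough to spoil it.

\'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an \cite{Wide} proposed to avoid both defects through a trimmed version of the Wasserstein barycenter of Agueh and Carlier \cite{AC}. For equal weights and trimming level $1-h/k$, where $k/2<h\leq k$, their \emph{wide consensus} is any element of
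\begin{equation}\label{trim}
B_h(P_1,\dots,P_k):=\operatorname*{arg\,min}_{Q\in\Pd}\ \min_{|I|=h}\ \sum_{i\in I}\W^2(P_i,Q).
\end{equation}
Nonsingular normal reports give a normal consensus, and $h$ sources that agree overrule the others. The procedure is stable under limits (Theorem 3.5 in \cite{Wide}). Like the barycenter, it is equivariant under similarities (see Proposition 2.3 there).

This last property is much weaker than the affine equivariance of the estimators, such as the Minimum Covariance Determinant, whose results are aggregated in \cite{Wide}. If the variables are height, weight and age, the consensus changes when metres are replaced by centimetres. It is natural to ask whether a better designed procedure could be equivariant under a larger group and keep the other properties.

We answer this question for groups generated by a linear family of stretchings that includes the dilations. The procedures considered, which we call consensus rules, need not minimize anything. They must be defined for all reports with finite second moment, singular ones included, and satisfy three conditions that (\ref{trim}) satisfies (Definition \ref{rule}). Given a linear space $\cS$ of symmetric matrices containing the identity, we require equivariance under $e^S$ for every $S\in\cS$. Thus $\dim\cS$ counts the scales that may be chosen independently. It equals $1$ for dilations, $d$ for all changes of units, and $d(d+1)/2$ for affine equivariance.

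Theorem \ref{main} shows that the limit is exactly two. If $\dim\cS\geq3$, no equivariant rule that treats the sources symmetrically preserves normality, and no equivariant rule at all lets $k-1$ agreeing sources always overrule the remaining one. For every $\cS$ of dimension two there is a continuous equivariant rule that treats the sources symmetrically, preserves normality and follows any strict majority. Theorem \ref{units} describes the failure for changes of units when $d\geq3$: if the sources agree on the marginals, the rule has to admit the mixture. When the variables form only two groups, the trimmed barycenter itself can be made independent of the unit used in each (Proposition \ref{twoblocks}).

The closest earlier results come from two directions. In opinion pooling, McConway \cite{McC} and Wagner \cite{Wag} characterized mixtures by requiring, besides a unanimity condition, that the pooled probability of each event depend only on the probabilities that the sources give to that event. In McConway's formulation, pooling commutes with restriction to every sub-$\sigma$-algebra. Dietrich and List \cite{DL} impose the event-wise condition on smaller families of events, and Koliander et al.\ \cite{Kol} treat densities. We assume no condition of this kind. Equivariance only yields marginalization onto certain linear images, and we have to work from there. One of our arguments ends with the Cauchy equation used in \cite{McC,Wag}.

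In multivariate estimation, Obenchain \cite{Obe} and Dudley \cite{Dud} showed that equivariance under singular affine maps leaves only the sample mean and multiples of the sample covariance. From that work we take the idea of reaching singular maps as limits of invertible ones. It concerns samples of points and the full affine group, and its conclusion has no counterpart for changes of units, since the coordinatewise median is continuous, robust and equivariant. The obstruction at three scales appears only when the data are distributions. It is related to Vorob'ev's observation \cite{Vor} that marginals can be glued along a chain but not around a cycle. Finally, we express preservation of shape through the normal family alone. Aldrigo \cite{Ald} has shown that general location-scatter families need not be closed under barycenters.

Section \ref{rules} introduces consensus rules and Section \ref{limits} states the main results. Section \ref{constr} gives the constructions for two scales. The longer proofs are collected in Section \ref{proofs}.

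We end with some notation. Throughout, $k\geq2$, and $\Pd$ is the space of probabilities with finite second moment, with the quadratic Wasserstein distance $\W$. A \emph{profile} is a $k$-tuple $\bP=(P_1,\dots,P_k)\in\Pd^k$. It is a profile \emph{on} a subspace $E$ if $P_i(E)=1$ for all $i$. The image of $P$ under a map $T$ is written $TP$, and likewise for profiles and sets of laws. \emph{Weights} are nonnegative numbers adding to one. We write $\cL(\xi)$ for the law of $\xi$, $I_d$ for the identity matrix, and $\sd(P)$ for the square root of the trace of the covariance matrix of $P$. Normal laws may be singular.

\section{Consensus rules in Wasserstein space}\label{rules}

We use freely the gluing lemma, Brenier's theorem and the basic properties of $\W$ (see \cite{Vil}). A barycenter of $\bP$ is a minimizer of $Q\mapsto\sum_i\W^2(P_i,Q)$. The following facts are due to Agueh and Carlier \cite{AC} and to Le Gouic and Loubes \cite{LL}.

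\begin{Theo}\label{known}
Barycenters exist. If $\bP^n\to\bP$ and $Q_n$ is a barycenter of $\bP^n$, then a subsequence of $(Q_n)$ converges to a barycenter of $\bP$. If the $P_i$ are absolutely continuous, the barycenter is unique. It is absolutely continuous if they have bounded densities, and it is a nonsingular normal law if they are.
\end{Theo}

The barycenters of laws carried by an affine subspace are carried by it, since otherwise projecting onto it would reduce all the distances. So Theorem \ref{known} can be applied inside any affine subspace. Uniqueness may fail for singular laws, or through ties between subsets in (\ref{trim}). For this reason we allow rules to be set-valued.

\begin{Defi}\label{rule}
A \emph{consensus rule} on $\R^d$ assigns to every profile $\bP$ a nonempty set $F(\bP)\subset\Pd$, subject to the conditions below. We call $\bP$ \emph{regular} if $F(\bP)$ has only one element, which is then also denoted by $F(\bP)$.
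\begin{itemize}
\item[\rm(R1)] $F(P,\dots,P)=\{P\}$ for every $P$.
\item[\rm(R2)] If $\bP^n\to\bP$ and $Q_n\in F(\bP^n)$, then a subsequence of $(Q_n)$ converges to an element of $F(\bP)$.
\item[\rm(R3)] For every linear subspace $E$, the regular profiles on $E$ are dense among the profiles on $E$.
\end{itemize}
\end{Defi}

Profiles of the form $(P,\dots,P)$ will be called \emph{unanimous}. A single-valued rule is just a continuous map $\Pd^k\to\Pd$ satisfying (R1).

\begin{Defi}
A rule $F$ is \emph{anonymous} if $F(\bP)$ does not depend on the order of $P_1,\dots,P_k$. It \emph{preserves normality} if all elements of $F(\bP)$ are normal whenever $P_1,\dots,P_k$ are normal laws with the same support. For $k/2<h\leq k$, it has the \emph{$h$-majority property} if $F(\bP)=\{P\}$ whenever at least $h$ of the $P_i$ equal $P$. It is \emph{equivariant} under an invertible affine map $T$ if $F(T\bP)=TF(\bP)$ for every $\bP$.
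\end{Defi}

The majority property is the exact fit property of robust statistics. Its weakest nontrivial form, $h=k-1$, asks that a single dissenter be overruled. The next result, proved in subsection \ref{pfbar}, places (\ref{trim}) in this setting.

\begin{Prop}\label{Bh}
For $k/2<h\leq k$, $B_h$ is an anonymous consensus rule. It preserves normality, has the $h$-majority property and is equivariant under similarities.
\end{Prop}

\section{Limits to equivariance}\label{limits}

Given a linear space $\cS$ of symmetric $d\times d$ matrices, we say that a rule is \emph{$\cS$-equivariant} if it is equivariant under $e^S$ for every $S\in\cS$. The matrices in $\cS$ need not commute.

\begin{Theo}\label{main}
Assume that $I_d\in\cS$.
\begin{itemize}
\item[\rm(a)] If $\dim\cS\geq3$, no anonymous $\cS$-equivariant consensus rule preserves normality. If also $k\geq3$, no $\cS$-equivariant consensus rule has the $(k-1)$-majority property.
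\item[\rm(b)] If $\dim\cS\leq2$, there is a single-valued anonymous consensus rule that is $\cS$-equivariant, is equivariant under translations, preserves normality and has the $h$-majority property for every $h>k/2$.
\end{itemize}
\end{Theo}

Part (a) is proved in subsection \ref{pfmain} and part (b) in Section \ref{constr}. A first consequence is that nothing can be added to the similarity group. A second scale is available only at the price of some rotations.

\begin{Coro}\label{maximal}
Let $d\geq2$, and let $F$ be a consensus rule that is equivariant under all similarities and under one further invertible affine map. If $F$ is anonymous, it does not preserve normality. If $k\geq3$, it does not have the $(k-1)$-majority property.
\end{Coro}

\begin{proof}
The linear maps under which $F$ is equivariant form a closed subgroup of $GL(d)$ (Lemma \ref{basic} below). By polar decomposition it contains a positive definite matrix $A$ that is not scalar. For every antisymmetric $W$, its Lie algebra contains $W$ and $AWA^{-1}$, hence also the symmetric part of $AWA^{-1}$. This part has trace zero, and it is nonzero for a $W$ that does not commute with $A^2$. Its orthogonal conjugates span the symmetric matrices of trace zero. So Theorem \ref{main}(a) applies with $\dim\cS=d(d+1)/2\geq3$.
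\end{proof}

\subsection{Changes of units}

Changes of units are the positive diagonal matrices, and for them we can say what the rule does. Call a profile \emph{balanced} if, for each coordinate, $P_1,\dots,P_k$ have the same marginal law. The sources then disagree only about the dependence between the variables.

\begin{Theo}\label{units}
Let $d\geq3$ and let $F$ be a consensus rule that is equivariant under all positive diagonal matrices. There are weights $w_1,\dots,w_k$, depending only on $F$, such that
\[
\sum_{i=1}^kw_iP_i\in F(\bP)\quad\text{for every balanced profile }\bP.
\]
If $F$ is anonymous, then $w_i=1/k$.
\end{Theo}

Thus, whenever the consensus of a balanced profile is unique, its whole joint law is the mixture. By Theorem \ref{main}(b) the statement is false for $d=2$. The proof is in subsection \ref{pfunits}, and the following example shows the role of the third variable.

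\begin{Ejem}
Let $k=2$, $d=3$, and let $F$ be single-valued and equivariant under changes of units. Shrinking one coordinate to zero shows that the consensus about any two variables depends only on the reports about those two. Let $Z$ be standard normal, and let the sources report $\cL(Z,Z,|Z|)$ and $\cL(Z,-Z,|Z|)$. They agree about the pairs of variables $(1,3)$ and $(2,3)$. So a vector $\xi$ with the consensus law satisfies $|\xi_1|=\xi_3=|\xi_2|$. Both reports about the pair $(1,2)$ are normal, but their consensus is carried by the two diagonals. It can be normal only by ignoring one source.
\end{Ejem}

\begin{Nota}
Condition (R3) cannot be dropped from Theorem \ref{main}(a). The assignment $F(\bP)=\{P_1,\dots,P_k\}$ satisfies (R1) and (R2), is anonymous and affine equivariant, and preserves normality.

The domain matters too. For normal reports alone, one can average the means and the covariance matrices. For absolutely continuous reports, one can divide each variable by its pooled standard deviation, take the barycenter and scale back. This last procedure is independent of the units and preserves normality. Theorem \ref{units} shows that for $d\geq3$ it has no extension to singular reports as an equivariant consensus rule, although the ordinary barycenter is a consensus rule.
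\end{Nota}

\section{Construction of rules with two scales}\label{constr}

Let $\cS$ be spanned by $I_d$ and $S$. Denote by $\lambda_1<\dots<\lambda_r$ the distinct eigenvalues of $S$, and by $\pi_1,\dots,\pi_r$ the orthogonal projections onto its eigenspaces. We call $\pi_ax$ the $a$-th block of $x$, and we put
\[
\Gamma:=\{ce^{tS}:c>0,\ t\in\R\},\qquad\Gamma^*:=\Gamma\cup\{\pi_1,\dots,\pi_r\}.
\]
Let $\mathcal C$ be the class of single-valued anonymous rules that are equivariant under translations and dilations. Any such rule can be made $\Gamma$-equivariant without changing it where it already behaves correctly.

\begin{Prop}\label{hat}
For every $F\in\mathcal C$ there is $\widehat F\in\mathcal C$ such that
\begin{itemize}
\item[\rm(i)] $\widehat F(g\bP)=g\widehat F(\bP)$ for all $\bP$ and all $g\in\Gamma^*$;
\item[\rm(ii)] $\widehat F(\bP)=F(\bP)$ for every $\bP$ that satisfies $F(g\bP)=gF(\bP)$ for all $g\in\Gamma^*$.
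\end{itemize}
\end{Prop}

We describe $\widehat F$ here and verify its properties in subsection \ref{pfhat}. It suffices to define it when $\frac1k\sum_iP_i$ has mean zero, and to extend it by translation. Put
\[
s_a^2(\bP):=\frac1k\sum_i\int\|\pi_ax\|^2P_i(dx),\qquad\nu_a(\bP):=\pi_aF(\pi_a\bP),
\]
and let $K(\bP)$ be the set of laws $Q$ with $\pi_aQ=\nu_a(\bP)$ for all $a$. This set is convex and $\W$-compact. Note that $\nu_a(\bP)=\delta_0$ if $s_a(\bP)=0$. So, if at most one $s_a(\bP)$ is positive, $K(\bP)$ has a single element, which we take as $\widehat F(\bP)$.

Otherwise, let $a_-<a_+$ be the first and last indices with $s_a(\bP)>0$. The function
\begin{equation}\label{mu}
\mu_\bP(t):=\frac{\sum_a\lambda_ae^{2t\lambda_a}s_a^2(\bP)}{\sum_ae^{2t\lambda_a}s_a^2(\bP)}
\end{equation}
is the mean of an exponential family, and maps $\R$ increasingly and bijectively onto $(\lambda_{a_-},\lambda_{a_+})$. Hence for each $y$ in this interval there is exactly one $D_y\in\Gamma$ with
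\[
\sum_as_a^2(D_y\bP)=1,\qquad\sum_a\lambda_as_a^2(D_y\bP)=y.
\]
Let $\Delta(Q,Q')$ be the distance in $L_2(N(0,I_d))$ between the characteristic functions of $Q$ and $Q'$, so that $\Delta\leq\min(2,\W)$. We define $\widehat F(\bP)$ as the minimizer over $K(\bP)$ of
\begin{equation}\label{J}
J_\bP(Q):=\int_{\lambda_{a_-}}^{\lambda_{a_+}}\Delta^2\big(D_yQ,F(D_y\bP)\big)\,dy.
\end{equation}
It exists and is unique, because $J_\bP$ is continuous and, each $D_y$ being invertible, strictly convex.

\begin{proof}[Proof of Theorem \ref{main}(b)]
We apply Proposition \ref{hat} twice. Let $h=\lfloor k/2\rfloor+1$. For $|I|=h$ put $v_I:=\sum_{i,j\in I}\W(P_i,P_j)$ and $M_I:=\frac1h\sum_{i\in I}P_i$, and let $v:=\min_Iv_I$. If $v=0$, a unique law is reported by at least $h$ sources, and we call it $F_0(\bP)$. If $v>0$, put
\[
F_0(\bP):=\sum_Iv_I^{-1}M_I\Big/\sum_Iv_I^{-1}.
\]
As we approach a profile with $v=0$, the normalized weights concentrate on the sets $I$ with $v_I\to0$, and for these $M_I$ tends to the majority law. So $F_0$ is continuous and belongs to $\mathcal C$. The condition $v=0$ is preserved by linear maps. By (ii), $F_1:=\widehat F_0$ therefore has the $h$-majority property.

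Let $N(\bP)$ be the normal law with the mean and covariance matrix of $F_1(\bP)$. It is continuous in $\bP$, and $N(g\bP)=gN(\bP)$ for $g\in\Gamma^*$. Let $u$ be the sum of the $\W$-distances from $P_1,\dots,P_k$ to the closed set of normal laws. Define
\[
F_2(\bP):=\frac{uF_1(\bP)+vN(\bP)}{u+v}
\]
if $u+v>0$. If $u=v=0$, then $F_1(\bP)=N(\bP)$, and we take this law as $F_2(\bP)$. Then $F_2\in\mathcal C$. It equals $F_1$ on $\{v=0\}$ and $N$ on $\{u=0\}$, and both sets are preserved by linear maps. By (ii), $\widehat F_2=F_2$ on both sets, so $\widehat F_2$ has all the required properties.
\end{proof}

This construction only settles existence. When the variables form two groups, each with its own unit, there is a more direct rule made of trimmed barycenters.

Let $\pi_1,\pi_2$ be the projections of an orthogonal decomposition $\R^d=E_1\oplus E_2$, and put $\tau_a:=\sum_i\sd(\pi_aP_i)$. If $\tau_1\tau_2>0$, let $D:=\tau_1\pi_1+\tau_2\pi_2$. Define $B_h^*(\bP)$ as the set of laws $\cL(\xi)$ for which there is a random vector $\eta$, on the same space as $\xi$, such that
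\begin{enumerate}
\item $\cL(\pi_a\xi)\in B_h(\pi_a\bP)$ for $a=1,2$;
\item $\cL(D^{-1}\eta)\in B_h(D^{-1}\bP)$;
\item $(\pi_a\eta,\pi_a\xi)$ is an optimal coupling for $a=1,2$.
\end{enumerate}
In words, we aggregate the standardized reports and then transport each group of variables to its own trimmed barycenter. If $\tau_1\tau_2=0$ we impose only condition 1, which in that case makes one of the $\pi_a\xi$ constant.

\begin{Prop}\label{twoblocks}
For $k/2<h\leq k$, $B_h^*$ is an anonymous consensus rule that preserves normality and has the $h$-majority property. It is equivariant under separate similarities of $E_1$ and $E_2$. Every $Q\in B_k^*(\bP)$ satisfies $\sd(Q)\leq\frac1k\sum_i\sd(P_i)$.
\end{Prop}

The last inequality is the bound on size given for barycenters in Proposition 3.13 of \cite{Wide}. By Theorem \ref{main}(a), there is no analogous rule for three groups.

\section{Technical results and proofs}\label{proofs}

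\subsection{General properties of consensus rules}

It is convenient to represent profiles by random variables. For a Euclidean space $E$ let $H(E):=L_2([0,1];E)^k$. For $X=(X_1,\dots,X_k)\in H(E)$ we write $F(X)$ for $F(\cL(X_1),\dots,\cL(X_k))$, and we call $X$ regular, unanimous or balanced if this profile is.

Given $Y\in L_2([0,1];E)$, a law $Q\in\mathcal P_2(E)$ and $\varepsilon>0$, there is $Y'$ with law $Q$ and $\|Y-Y'\|_2\leq\W(\cL(Y),Q)+\varepsilon$. To see this, approximate $Y$ by a simple function and realize an optimal coupling on its level sets. Consequently, a sequence of profiles converging to the profile of $X$ can be represented by a sequence $X^n\to X$.

\begin{Lemm}\label{basic}
Let $F$ be a consensus rule on $\R^d$, and let $G_F$ be the group of invertible linear maps under which it is equivariant.
\begin{itemize}
\item[\rm(a)] If a matrix $A$ is a limit of elements of $G_F$, then $AF(\bP)\subset F(A\bP)$ for all $\bP$. The group $G_F$ is closed in $GL(d)$.
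\item[\rm(b)] If $L:\R^p\to\R^d$ is linear, then $\{X\in H(\R^p):LX\text{ is regular}\}$ is a dense $G_\delta$ set.
\item[\rm(c)] Let $\rho$ be the orthogonal projection onto a subspace $V$. Then $F_V(\bP):=\rho F(\bP)$, for profiles on $V$, is a consensus rule on $V$. It inherits from $F$ anonymity, preservation of normality and the majority properties.
\end{itemize}
\end{Lemm}

\begin{proof}
(a) If $A_n\in G_F$, $A_n\to A$ and $Q\in F(\bP)$, apply (R2) to $A_nQ\in F(A_n\bP)$. If $A$ is invertible, the same argument for $A_n^{-1}$ gives the reverse inclusion.

(b) By (R2), the sets $\{\bP:\operatorname{diam}F(\bP)<1/n\}$ are open, so the set is a $G_\delta$. Given $X$, condition (R3) for the range of $L$ provides a regular $Y$, with values in that range, as close to $LX$ as we wish. If $L^+$ is a linear right inverse of $L$ on its range, then $X+L^+(Y-LX)$ is close to $X$ and is mapped to $Y$.

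Part (c) follows from the definitions.
\end{proof}

By (b) and Baire's theorem, an arbitrarily small perturbation makes finitely many linear images regular at once, even for different rules. By (R2), small enough perturbations of a regular profile change its consensus as little as we wish.

\subsection{Cycles of marginals and proof of Theorem \ref{units}}\label{pfunits}

Here $\pi_{ab}$ denotes the orthogonal projection onto the plane of the coordinates $a$ and $b$.

\begin{Prop}\label{cycle}
Let $m\geq3$, and let $F$ be a consensus rule on $\R^m$ such that $\pi_{ab}F(\bP)\subset F(\pi_{ab}\bP)$ for all $\bP$ and for $(a,b)=(1,2),(2,3),\dots,(m,1)$. Then there are weights $w_i$ such that
\[
F(\bP^n)\to\sum_iw_iP_i
\]
whenever $\bP^n$ are regular profiles on the plane $(1,2)$ that converge to a balanced profile $\bP$. In particular $\sum_iw_iP_i\in F(\bP)$ for every balanced $\bP$ on that plane. If $F$ is anonymous, then $w_i=1/k$.
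\end{Prop}

\begin{proof}
\emph{Step 1: recoding the variables.} Let $(X,Y)\in H(\R^2)$ be balanced, and let $\phi,\psi$ be Borel functions such that $\phi(X),\psi(Y)\in H(\R)$. Take regular sequences on the plane $(1,2)$,
\[
(X^n,Y^n)\to(X,Y),\qquad(\tilde X^n,\tilde Y^n)\to(\phi(X),\psi(Y)),
\]
whose consensus laws converge to $Q$ and $\tilde Q$. We claim that $\tilde Q=(\phi\times\psi)Q$.

Take $Z^n\to(X,\dots,X)$ and $W^n\to(Y,\dots,Y)$ in $H(\R^{m-2})$, and consider
\[
(X^n,Y^n,Z^n),\quad(\tilde X^n,Y^n,Z^n),\quad(\tilde X^n,Y^n,W^n),\quad(\tilde X^n,\tilde Y^n,W^n).
\]
We perturb the six sequences, without changing any of the limits above, so that these four tuples have regular projections on all $m$ planes of the cycle. Choose a consensus for each tuple. Along a subsequence they converge to the laws of some vectors $\xi,\xi',\eta,\eta'$. By hypothesis, the marginal of a chosen consensus on a plane of the cycle is the unique consensus of the projected tuple.

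On the planes of the path $3,4,\dots,m,1$, the projections of the first two tuples converge to unanimous profiles, because $X$ is unanimous. By (R1) and (R2), almost surely
\[
\xi_1=\xi_m=\dots=\xi_3,\qquad\xi_1'=\phi(\xi_m')=\dots=\phi(\xi_3').
\]
These two tuples have the same projection on the plane $(2,3)$, so $\cL(\xi_2,\xi_3)=\cL(\xi_2',\xi_3')$. Hence $\cL(\xi_1',\xi_2')=\cL(\phi(\xi_1),\xi_2)$. The same reasoning for the last two tuples, with the path $2,3,\dots,m$ and the plane $(m,1)$, gives $\cL(\eta_1',\eta_2')=\cL(\eta_1,\psi(\eta_2))$. The two middle tuples have the same projection on the plane $(1,2)$, so $\cL(\xi_1',\xi_2')=\cL(\eta_1,\eta_2)$. Since $Q=\cL(\xi_1,\xi_2)$ and $\tilde Q=\cL(\eta_1',\eta_2')$, the claim follows.

Take first for $\phi$ and $\psi$ the identity. Together with (R2) and (R3), the claim shows that for balanced $\bP$ the limit $f(\bP):=\lim F(\bP^n)$ exists along regular sequences on the plane, does not depend on the sequence and belongs to $F(\bP)$. For general $\phi,\psi$ the claim then reads
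\begin{equation}\label{recode}
f\big((\phi\times\psi)\bP\big)=(\phi\times\psi)f(\bP).
\end{equation}

\emph{Step 2: linearity.} Applying (\ref{recode}) to indicator functions, we find a function $\Phi$ such that, for all balanced $\bP$ and Borel sets $A,B$,
\[
f(\bP)(A\times B)=\Phi(p,q,x),
\]
where $p=P_i(A\times\R)$, $q=P_i(\R\times B)$ and $x=(P_i(A\times B))_{i\leq k}$. Fix $q\in(0,1)$. The possible values of $(p,x)$ form the polytope
\[
C_q=\{(p,x):0\leq x_i\leq q,\ 0\leq p-x_i\leq1-q\text{ for all }i\},
\]
which contains $0$ and has nonempty interior. If two points and their sum lie in $C_q$, the two points are realized by the rectangles $\{1\}\times\{1\}$ and $\{2\}\times\{1\}$ for one balanced profile on $\{0,1,2\}\times\{0,1\}$. So $\Phi(\cdot,q,\cdot)$ is additive on $C_q$. It extends to an additive function on the cone generated by $C_q$, and then on $\R^{k+1}$. Being bounded on an open set, the extension is linear.

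If $x=0$, the recoded profile on $\{0,1\}^2$ is unanimous, so $\Phi(p,q,0)=0$ for $0\leq p\leq1-q$. Hence $\Phi(p,q,x)=\sum_iw_i(q)x_i$. Exchanging the roles of the coordinates, $\Phi(p,q,x)=\sum_iw_i'(p)x_i$ for $p\in(0,1)$. For fixed $p,q\in(0,1)$ the possible $x$ fill a cube with nonempty interior. So $w_i(q)=w_i'(p)$ is a constant $w_i$. These constants are nonnegative because $\Phi\geq0$, and they add to one by (R1). If $p$ or $q$ is $0$ or $1$, the recoded profile is unanimous and $\Phi=\sum_iw_ix_i$ again. Therefore $f(\bP)=\sum_iw_iP_i$.

If $F$ is anonymous, so is $f$. Permuting a balanced profile of linearly independent laws then shows that the weights are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{units}]
Every $\pi_{ab}$ is a limit of positive diagonal matrices. By Lemma \ref{basic}(a), Proposition \ref{cycle} applies to every ordering of the coordinates, and gives weights $w^{ab}$ for each pair. Approximate a balanced profile $\bP$ by profiles whose bivariate projections are all regular. By (R2) we obtain $Q\in F(\bP)$ with
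\[
\pi_{ab}Q=\sum_iw_i^{ab}\,\pi_{ab}P_i\quad\text{for all }a\neq b.
\]
Choose $\bP$ so that the coordinates $b$ and $c$ coincide under each $P_i$ and the laws $\pi_{ab}P_i$ are linearly independent. These coordinates then coincide under $Q$, so $w^{ab}=w^{ac}$. Thus all pairs have the same weights $w$. For every balanced $\bP$, some $Q\in F(\bP)$ therefore has the same bivariate marginals as $M:=\sum_iw_iP_i$.

By (R2), it remains to find a dense set of balanced profiles for which $M$ is determined by its bivariate marginals. Applying the same truncation and rounding to all sources, we may start from a balanced profile $(\cL(X_i))_i$ carried by a finite set $\mathcal X$. Choose numbers $t(x,a)$, for $x\in\mathcal X$ and $a\leq d$, which together with $1$ are linearly independent over $\mathbb Q$. With braces denoting the fractional part, put
\[
\gamma(x,u):=x+\varepsilon\big(\{u+t(x,1)\},\dots,\{u+t(x,d)\}\big),\qquad u\in[0,1).
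\]
Here $\varepsilon>0$ is smaller than all gaps between distinct values of a coordinate on $\mathcal X$. Let $U$ be uniform on $[0,1)$ and independent of the $X_i$, and let $P_i:=\cL(\gamma(X_i,U))$. This profile is balanced, because each $\{U+t(X_i,a)\}$ is uniform and independent of $X_i$. It tends to the initial profile as $\varepsilon\to0$.

Let $Q$ have the bivariate marginals of $M$. For $Q$-almost every $y$ and every pair $a\neq b$, the point $\pi_{ab}y$ lies on the projection of a curve $\gamma(x^{ab},\cdot)$, with $x^{ab}=x^{ba}\in\mathcal X$. Each $y_a$ can be written in only one way as $z_a+\varepsilon u_a$, with $u_a\in[0,1)$ and $z_a$ a value of the $a$-th coordinate on $\mathcal X$. Then
\begin{equation}\label{mod}
u_a-u_b\equiv t(x^{ab},a)-t(x^{ab},b)\pmod 1.
\end{equation}
Add these congruences around a triangle $a,b,c$. The left sides cancel, and rational independence forces $x^{ab}=x^{bc}=x^{ca}$. As $d\geq3$, all the $x^{ab}$ coincide, and $y$ lies in the range of $\gamma$. On that range $\pi_{12}$ is injective, since (\ref{mod}) determines $x$ and then $u_1$ determines $u$. Both $Q$ and $M$ are carried by the range, and $\pi_{12}Q=\pi_{12}M$. Hence $Q=M$.
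\end{proof}

\subsection{Rules on the line linked by a sum}

When the matrices in $\cS$ do not commute, we will find linearly dependent univariate marginals instead of a cycle. The next result deals with them.

\begin{Prop}\label{sum}
Let $f_1,f_2,f_3$ be consensus rules on $\R$. Assume that whenever $X^1+X^2+X^3=0$ in $H(\R)$, there are random variables with $\cL(\xi_j)\in f_j(X^j)$ and $\xi_1+\xi_2+\xi_3=0$. Then there are weights $w_i$ such that $\sum_iw_iP_i\in f_1(\bP)$ whenever all the $P_i$ have mean zero. If $f_1$ is anonymous, we can take $w_i=1/k$.
\end{Prop}

\begin{proof}
\emph{Step 1: a continuous selection.} Let $j\neq l$, let $X^n\to X$ be regular for $f_j$, and let $Y^n\to-X$ be regular for $f_l$. Since $-X^n-Y^n\to0$, any consensus for it under the third rule tends to $\delta_0$. So the distance between $f_j(X^n)$ and the reflection of $f_l(Y^n)$ tends to zero. The two sequences can be chosen independently, and by (R2) we can take $f_l(Y^n)$ convergent. It follows that $f_j(X^n)$ has a limit $\bar f_j(X)\in f_j(X)$ that depends only on the profile of $X$, and that $\bar f_j(X)$ is the reflection of $\bar f_l(-X)$.

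As this holds for all three pairs, the $\bar f_j$ are one map $f$, and $f$ commutes with reflection. It is continuous, because it is defined everywhere as a limit along a dense set. Now approximate any $X,Y$ so that $X^n$, $Y^n$ and $-X^n-Y^n$ are regular for $f_1,f_2,f_3$ respectively. In the limit we obtain variables with laws $f(X)$ and $f(Y)$ whose sum has law $f(X+Y)$. Repeated gluing gives the following property.
\begin{itemize}
\item[$(*)$] If $W=\sum_jY^j$ is a finite sum, there are variables with laws $f(Y^j)$ whose sum has law $f(W)$. For two decompositions of the same $W$, these variables can be defined on one space so that the two sums are equal.
\end{itemize}

\emph{Step 2: a random homomorphism.} Fix $n\geq3$, and identify $\R^n$, with basis $e_1,\dots,e_n$, with the step functions on $n$ equal subintervals of $[0,1]$. Let $\Lambda$ be the lattice of tuples $Y\in(\Z^n)^k$ whose $k$ components all have mean zero. Let $\mathcal U\subset\Lambda$ consist of the tuples in which every component has the form $e_s-e_t$ with $s\neq t$, where the pair may depend on the component. All these tuples are unanimous.

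The set $\mathcal U$ generates $\Lambda$. Indeed, subtracting two tuples that differ in only one component, and using $(e_s-e_r)-(e_t-e_r)=e_s-e_t$, we obtain $e_s-e_t$ in that component and zero in the others. As $\Lambda$ is free, there are homomorphisms $c_B:\Lambda\to\Z$ with $Y=\sum_{B\in\mathcal U}c_B(Y)B$. By $(*)$ and (R1), $f(\theta Y)$ is carried by $\theta\Z$ for all $Y\in\Lambda$ and $\theta\in\R$.

Fix $X^0\in\Lambda$ with $kn$ distinct entries. Let $V\in\Lambda$ be the unanimous tuple with all components equal to $ne_1-\sum_se_s$. Given $X\in\Lambda$ and a rational $q\neq0$, form a list $Y^1,\dots,Y^N$ consisting of $X$, $X^0$, $V$ and the elements of $\mathcal U$, in this order. Choose $\theta_1=q$, $\theta_2=\sqrt2$ and $\theta_3,\dots,\theta_N$ so that all of them are linearly independent over $\mathbb Q$. Apply $(*)$ to the two sides of
\[
\sum_j\theta_jY^j=\sum_{B\in\mathcal U}\Big(\sum_j\theta_jc_B(Y^j)\Big)B.
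\]
We obtain integer-valued variables $\zeta_j$ and $\beta_B$ with $\cL(\theta_j\zeta_j)=f(\theta_jY^j)$ and
\[
\sum_j\theta_j\Big(\zeta_j-\sum_Bc_B(Y^j)\beta_B\Big)=0.
\]
By rational independence, $\zeta_j=\chi(Y^j)$ for every $j$, where $\chi:=\sum_B\beta_Bc_B$ is a random homomorphism from $\Lambda$ to $\Z$.

\emph{Step 3: $\chi$ is an evaluation.} We can write $\chi(Y)=\sum_{i,s}a_i(s)Y_i(s)$ with random integers $a_i(s)$, normalized by $\min_sa_i(s)=0$ for each $i$. By (R1), $|\chi(B)|\leq1$ for all $B\in\mathcal U$. This means that $\sum_i\max_sa_i(s)\leq1$. So at most one $a_i$ is nonzero, and if so it is the indicator of a proper subset of $\{1,\dots,n\}$. Also by (R1), $\chi(V)\in\{-1,n-1\}$, whence $\sum_{i,s}a_i(s)\equiv1\pmod n$. Exactly one $a_i(s)$ is therefore equal to $1$, and the others vanish. In other words, $\chi(Y)=Y_\iota(\sigma)$ for a random pair of indices $(\iota,\sigma)$.

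The law of $(\iota,\sigma)$ is determined by $f(\sqrt2X^0)$, so it does not depend on $X$ or $q$. We have $f(qX)=\cL(qX_\iota(\sigma))$, and the left side is unchanged when the $n$ steps are permuted. Averaging over these permutations gives
\[
f(qX)=\sum_iw_i\cL(qX_i),\qquad w_i:=\Pr(\iota=i).
\]
Comparing $n$ and $n'$ through $nn'$ shows that the weights do not depend on $n$. By density and continuity, the formula holds for all tuples with zero means. If $f_1$ is anonymous, so is $f$, and the weights are equal.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}\label{pfmain}

Let $F$ be $\cS$-equivariant, with $I_d\in\cS$ and $\dim\cS\geq3$. We will find a rule $F'$ that inherits anonymity, preservation of normality and the majority properties from $F$. We will also find two distinct nonsingular centered normal laws $P,P'$ and weights $w_i$, equal if $F$ is anonymous, such that
\begin{equation}\label{goal}
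\sum_iw_iP_i\in F'(\bP)\quad\text{whenever }P_1,\dots,P_k\in\{P,P'\}.
\end{equation}
This suffices. Let a source $i$ with $w_i>0$ report $P'$, and let the others report $P$. The consensus set then contains $(1-w_i)P+w_iP'$, which differs from $P$. If $w_i=1/k$, this law is not normal, because one of its univariate projections has positive excess kurtosis.

\medskip
\noindent\emph{Case 1: the matrices in $\cS$ commute.} Take linearly independent $I_d,S_1,S_2\in\cS$ and an orthonormal basis of common eigenvectors. Attach to each basis vector the point of $\R^2$ formed by its eigenvalues for $S_1$ and $S_2$. These points are not collinear, so their convex hull is a polygon with $m\geq3$ vertices. Choose one basis vector for each vertex, say $e_1,\dots,e_m$ in cyclic order. Let $V$ be their span and $\rho$ the orthogonal projection onto it.

For the side joining consecutive vertices $a$ and $b$, take an affine function that vanishes on this side and is negative on the rest of the polygon. It corresponds to a linear combination $S$ of $I_d,S_1,S_2$. As $t\to\infty$, $e^{tS}$ converges to the orthogonal projection $A$ onto the span of the basis vectors attached to points of that side. We have $A=\pi_{ab}$ on $V$, and $\rho A=\pi_{ab}\rho$. By Lemma \ref{basic}(a), for profiles on $V$,
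\[
\pi_{ab}F_V(\bP)=\rho AF(\bP)\subset\rho F(A\bP)=F_V(\pi_{ab}\bP).
\]
So Proposition \ref{cycle} applies to $F_V$. This gives (\ref{goal}), with $F'$ the rule induced on the span of $e_1,e_2$, and $P,P'$ normal laws with standard marginals and different correlations.

\medskip
\noindent\emph{Case 2: the matrices in $\cS$ do not commute.} Let $\mathfrak g$ consist of the matrices that belong, together with their transposes, to the Lie algebra of the closed group $G_F$. It is a Lie algebra containing $\cS$. We recall the standard construction of an $\mathfrak{sl}_2$-triple in it (see Chapter VI of \cite{Kna}).

Let $\mathfrak a$ be a maximal space of commuting symmetric matrices in $\mathfrak g$. The maps $[S,\cdot\,]$, $S\in\mathfrak a$, commute and are self-adjoint on $\mathfrak g$ for the trace inner product. They are not all zero, since otherwise maximality would give $\cS\subset\mathfrak a$. So there are a nonzero $N\in\mathfrak g$ and a nonzero linear form $\beta$ with $[S,N]=\beta(S)N$ for all $S\in\mathfrak a$. The matrix $C:=[N,N^\top]$ is symmetric and commutes with $\mathfrak a$, so it lies in $\mathfrak a$. From $\operatorname{trace}(CS)=\beta(S)\operatorname{trace}(N^\top N)$ we get $C\neq0$ and $\beta(C)>0$. After rescaling $N$,
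\[
[C,N]=2N,\qquad[C,N^\top]=-2N^\top,\qquad[N,N^\top]=C.
\]

Since $C$ has trace zero, its largest eigenvalue $\lambda$ is positive. Let $v$ be a unit eigenvector for it. Then $Nv=0$ and $\|N^\top v\|^2=\lambda$. The space $V$ spanned by the vectors $(N^\top)^jv$, $j\geq0$, is invariant under $C$, $N$ and $N^\top$, and $C(N^\top)^jv=(\lambda-2j)(N^\top)^jv$. Hence the orthogonal projection $A:=\lim_{s\to\infty}e^{s(C-\lambda I_d)}$ satisfies $Ax=\langle v,x\rangle v$ for $x\in V$.

The rotations $R_t:=e^{t(N^\top-N)}$ belong to $G_F$ and preserve $V$. Put $v_t:=R_tv$, and let $F_t$ be the rule induced by $F$ on the line $\R v_t$, identified with $\R$. The matrix $R_tAR_t^{-1}$ is a limit of elements of $G_F$. So Lemma \ref{basic}(a) gives
\begin{equation}\label{lines}
X\in H(V),\ \cL(\xi)\in F(X)\quad\Longrightarrow\quad\cL(\langle v_t,\xi\rangle)\in F_t(\langle v_t,X\rangle).
\end{equation}

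The derivative of the unit vector $v_t$ at $t=0$ is $N^\top v\neq0$, so the $v_t$ span infinitely many different lines. Among pairwise nonparallel ones choose a minimal linearly dependent set. We get $\sum_{j=1}^mu_j=0$, where $u_j=c_jv_{t_j}$, $c_j\neq0$ and $m\geq3$. By minimality, $x\mapsto(\langle u_j,x\rangle)_{j\leq m}$ maps $V$ onto the hyperplane of vectors with zero sum.

Define rules on $\R$ by $f_j(Y):=c_jF_{t_j}(Y/c_j)$, where $c_j$ acts as a linear map of the line. Given $X^1+X^2+X^3=0$, choose $X\in H(V)$ with $\langle u_j,X\rangle=X^j$ for $j\leq3$ and $\langle u_j,X\rangle=0$ for $j>3$. Take $\cL(\xi)\in F(X)$. By (\ref{lines}) and (R1), $\langle u_j,\xi\rangle=0$ for $j>3$. The variables $\langle u_j,\xi\rangle$, $j\leq3$, therefore add to zero, and by (\ref{lines}) their laws belong to $f_j(X^j)$. Proposition \ref{sum} now gives (\ref{goal}) with $F'=f_1$, $P=N(0,1)$ and $P'=N(0,2)$.\qed

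\subsection{Proof of Proposition \ref{hat}}\label{pfhat}

Properties (i) and (ii) are unaffected by translating the profile, so we assume throughout that $\frac1k\sum_iP_i$ has mean zero. Anonymity is clear.

An element $g\in\Gamma$ acts on each block as a dilation, so $K(g\bP)=gK(\bP)$. The matrix $D_y$ for $g\bP$ is $D_yg^{-1}$, so $J_{g\bP}(gQ)=J_\bP(Q)$. This proves (i) for $g\in\Gamma$. For $g=\pi_a$, both sides of (i) equal $\nu_a(\bP)$. Under the hypothesis of (ii), $F(\bP)$ belongs to $K(\bP)$ and makes the integrand in (\ref{J}) vanish. This proves (ii), and with it (R1).

It remains to prove continuity. Since $F$ is continuous at $(\delta_0,\dots,\delta_0)$ and equivariant under dilations, there is a constant $c_0$ such that
\begin{equation}\label{bound}
\int\|x\|^2\,\nu_a(\bP)(dx)\leq c_0\,s_a^2(\bP)\quad\text{for all }\bP\text{ and }a.
\end{equation}
Let $\bP^n\to\bP$ and $Q_n:=\widehat F(\bP^n)$. The block marginals $\nu_a(\bP^n)$ converge to $\nu_a(\bP)$, so $(Q_n)$ is precompact. Passing to a subsequence, we may assume that $Q_n\to Q\in K(\bP)$, and we must show that $Q=\widehat F(\bP)$. This is immediate if at most one $s_a(\bP)$ is positive. Otherwise let $a_-<a_+$ be the indices associated with $\bP$. The interval of integration for $\bP^n$ eventually contains $(\lambda_{a_-},\lambda_{a_+})$, but it may be larger. We have to show that the additional part has no influence on $Q$.

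Write $D_y^n=c_ne^{t_nS}$ for the matrices associated with $\bP^n$. The increasing functions $\mu_{\bP^n}$ in (\ref{mu}) converge pointwise to $\mu_\bP$. Hence $D_y^n\to D_y$ if $\lambda_{a_-}<y<\lambda_{a_+}$. If $y>\lambda_{a_+}$, then $t_n\to+\infty$ along those $n$ for which $D^n_y$ is defined. In that case, for $a<a_+$,
\[
s_a(D_y^n\bP^n)\leq\frac{s_a(D_y^n\bP^n)}{s_{a_+}(D_y^n\bP^n)}=e^{t_n(\lambda_a-\lambda_{a_+})}\frac{s_a(\bP^n)}{s_{a_+}(\bP^n)}\to0.
\]
Suppose that $Q_n'\in K(\bP^n)$ gives the blocks $a\geq a_+$ the same joint law as $Q_n$ does. Both $D_y^nQ_n$ and $D_y^nQ_n'$ lie in $K(D_y^n\bP^n)$, so by (\ref{bound}) their remaining blocks tend to zero in $L_2$. Therefore
\begin{equation}\label{outer}
\W(D_y^nQ_n,D_y^nQ_n')\to0.
\end{equation}
Symmetrically, (\ref{outer}) holds for $y<\lambda_{a_-}$ if $Q_n'$ and $Q_n$ give the blocks $a\leq a_-$ the same joint law.

Now take any $Q'\in K(\bP)$. Gluing it with optimal couplings of the block marginals gives laws in $K(\bP^n)$ that converge to $Q'$. In each of them keep the blocks $a_-,\dots,a_+$. Redraw the blocks $a>a_+$ from their conditional law under $Q_n$ given block $a_+$, and the blocks $a<a_-$ from their conditional law under $Q_n$ given block $a_-$. The resulting laws $Q_n'$ lie in $K(\bP^n)$ and satisfy both conditions of the previous paragraph. They still converge to $Q'$, because by (\ref{bound}) the redrawn blocks tend to zero.

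The integrands in (\ref{J}) are bounded by $4$, and all intervals of integration lie in $[\lambda_1,\lambda_r]$. We use the continuity of $F$ inside $(\lambda_{a_-},\lambda_{a_+})$ and (\ref{outer}) outside. Bounded convergence gives
\[
0\leq J_{\bP^n}(Q_n')-J_{\bP^n}(Q_n)\longrightarrow J_\bP(Q')-J_\bP(Q).
\]
So $Q$ minimizes $J_\bP$ over $K(\bP)$, that is, $Q=\widehat F(\bP)$.\qed

\subsection{Proofs of Propositions \ref{Bh} and \ref{twoblocks}}\label{pfbar}

\begin{proof}[Proof of Proposition \ref{Bh}]
For $|I|=h$, the function $V_I(\bP):=\min_Q\sum_{i\in I}\W^2(P_i,Q)$ is continuous. The set $B_h(\bP)$ consists of the barycenters of the subfamilies $(P_i)_{i\in I}$ that minimize $V_I$. So Theorem \ref{known} gives (R2) and preservation of normality. Anonymity is clear, and equivariance holds because a similarity multiplies all distances by one constant. If $h$ reports equal $P$, every minimizing $I$ has $V_I=0$ and contains one of these reports. This gives the majority property and (R1).

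For (R3), let $E\neq\{0\}$. The profiles with bounded densities on $E$ are dense among the profiles on $E$, and each of their subfamilies has a unique barycenter. Translate each $P_i$ separately so that its mean is $m_i\in E$. Then $V_I$ equals a constant plus $\sum_{i\in I}\|m_i-\frac1h\sum_{j\in I}m_j\|^2$. Since $h\geq2$, different sets $I$ give different polynomials in $(m_1,\dots,m_k)$. For almost all translations there are no ties, and the profile is regular.
\end{proof}

\begin{proof}[Proof of Proposition \ref{twoblocks}]
The set $B_h^*(\bP)$ is nonempty by gluing, and anonymity is clear. If $h$ reports equal $P$, then $\pi_a\xi$ has law $\pi_aP$. If $\tau_1\tau_2>0$, also $\eta$ has law $P$, and condition 3 gives $\xi=\eta$. If $\tau_1\tau_2=0$, one block is constant and again $\cL(\xi)=P$. This proves the majority property and (R1).

Separate similarities multiply $\tau_1$ and $\tau_2$ by their ratios, so they change $D^{-1}\bP$ by an isometry. They also preserve optimal couplings within each block. Equivariance thus follows from that of $B_h$.

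For (R2), let $\bP^n\to\bP$. By (R2) for $B_h$, along a subsequence the laws of $\xi^n$ converge to a law satisfying condition 1. This is all that is needed if $\tau_1\tau_2=0$ at $\bP$. Otherwise the matrices $D$ converge to an invertible limit, and along a further subsequence the joint laws of $(\xi^n,\eta^n)$ converge in $\W$. Conditions 2 and 3 pass to the limit.

For (R3), take a profile with bounded densities on a subspace $E\neq\{0\}$. Separate translations of the $P_i$ do not change $\tau_1,\tau_2$. As in the previous proof, for almost all such translations within $E$, the sets of trimmed barycenters in the definition are singletons. If $\pi_aE=\{0\}$ for some $a$, condition 1 determines $\cL(\xi)$. Otherwise $\eta$ has a density on $E$, so $\pi_a\eta$ has a density on $\pi_aE$. By Brenier's theorem $\pi_a\xi$ is then a uniquely determined function of $\pi_a\eta$, and the profile is regular.

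If the reports are normal with a common support, the laws in conditions 1 and 2 are normal, with the corresponding images of that support as their supports. Either one block is constant, or the maps in condition 3 are optimal maps between normal laws with the same support, hence affine. In both cases $\xi$ is normal.

Finally, let $h=k$. Couple a vector $Z$, distributed as a barycenter, optimally with vectors $X_i$ distributed as the reports. Minimality forces $Z=\frac1k\sum_iX_i$. As in \cite{Wide}, Minkowski's inequality then gives $\sd(\pi_aQ)\leq\frac1k\sum_i\sd(\pi_aP_i)$ for $a=1,2$. Since $\sd(Q)^2=\sd(\pi_1Q)^2+\sd(\pi_2Q)^2$, the triangle inequality in $\R^2$ completes the proof.
\end{proof}

\end{document}
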